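\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\err}{err}

\begin{document}
\title{Universal Optimality of Tree-Based Mechanisms for Differentially Private Approximate CDFs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether any $\varepsilon$-differentially private (DP) mechanism for a cumulative distribution function (CDF) on $K$ bins can distribute its error over the thresholds in a way that no tree can match. We show that, up to a constant factor, none can. Let $\varepsilon\le 1$ and let there be at least $4K^2/\varepsilon$ samples. Then for \emph{every} $\varepsilon$-DP mechanism there is an $\varepsilon$-DP binary tree mechanism, with independent Laplace noise and node-dependent budgets, whose mean squared error is larger by at most an absolute constant factor \emph{at every threshold simultaneously}. As a consequence, a dynamic program finds a mechanism that is optimal within a constant factor, among all $\varepsilon$-DP mechanisms, for any weighted $\ell_2$-error. We also characterize the errors that a single release can achieve at the resolutions $2,4,\ldots,K$. Level-uniform trees suffice for this task, and serving all resolutions at once costs a factor of $\Theta((\log\log K)^2)$ over serving each one alone. Finally, we prove the analogue of the main theorem for concentrated DP and Gaussian noise.
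\end{abstract}

\section{Introduction}
Differential privacy (DP) \cite{dwork06} limits what a published statistic can reveal about any one sample, at the price of some error. When the statistic has many coordinates, the designer must also decide where that error goes. The cumulative distribution function (CDF) is a basic example. An income distribution may be needed very accurately at a poverty line and a few tax brackets, fairly accurately on a coarse grid, and only roughly elsewhere.

In this work, we study the DP release of a CDF on $K$ bins under such unequal demands. The standard tool is the binary tree mechanism \cite{treedwork,treeshi}. Its branching factors and budgets were tuned in \cite{cormode,qardaji,elders}, and workload-dependent node weights were chosen greedily in \cite{dawa}. Rameshwar, Tandon, and Sharma \cite{rts} optimized the $\ell_2$-error over \emph{level-uniform} trees. They pointed out, but did not study, the larger class in which each node has its own number of children and its own budget. We ask how much this larger class misses: is there a private mechanism, however biased or nonlinear, whose list of errors at the $K-1$ thresholds is out of reach of all trees?

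The answer is known when all thresholds count equally. Harrison and Leeman \cite{hl} showed that the mean squared error of the binary tree mechanism, which is cubic in the height, has the optimal order among all $\varepsilon$-DP mechanisms for prefix sums. This had been shown for matrix mechanisms in \cite{bh}, and the maximum error was settled in \cite{bdl,hl}. Constant factors can still be gained by leaving the class of trees \cite{ak}. For general weights on the thresholds, the best guarantee we know of comes from the theory of arbitrary linear queries \cite{ht,bdkt}, and is within a factor polylogarithmic in $K$ of the optimum.

We first show that the rule by which budgets add up along a path of a tree is, up to a constant, a constraint on \emph{every} $\varepsilon$-DP mechanism (Theorem~\ref{thm:witness}). Next, we use this constraint to turn an arbitrary mechanism into a tree that is as accurate at each threshold, up to an absolute constant (Theorem~\ref{thm:main}). We then return to level-uniform trees. They can be far from optimal when only five thresholds matter. However, they suffice when the aim is to serve several bin widths with one release, and we determine the achievable errors for this task (Theorem~\ref{thm:multi}). In particular, the assumption in \cite{rts} that the number of bins is fixed in advance is worth a factor of $\Theta((\log\log K)^2)$. Finally, we give a dynamic program for weighted $\ell_2$-errors. In the appendix, we carry the main theorem over to concentrated DP. Our results concern datasets with at least $4K^2/\varepsilon$ samples, and our constants are large and have not been optimized.

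Several ingredients come from earlier work. Averaging over datasets to make the error nearly data-independent follows \cite{bdkt}. Randomized searches down a tree for a changed sample appear in \cite{ghazi,bdl}. Among four intervals, using two to detect a change in the other two is an idea of \cite{bdl,hl}, and the variance potential is from \cite{hl}. The lower bounds in \cite{bdl,hl} are organized around a fixed complete tree, with an attack tuned to one noise scale. Here the tree and the scales must both be read off from the mechanism. The new ingredients are a search that collects the privacy cost of all scales at once, and a rule for raising and lowering the scale that controls privacy and accuracy separately.

\section{Notation and Preliminaries}
\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$. An \emph{interval} is a nonempty set $I=\{l,\ldots,r\}$ of consecutive integers, and we put $I^\circ:=\{l,\ldots,r-1\}$. For a real random variable $X$, let $\|X\|:=(\E X^2)^{1/2}$. The distribution $\text{Lap}(b)$ has density $e^{-|z|/b}/(2b)$ and variance $2b^2$. All constants in asymptotic notation are absolute unless stated otherwise.

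\subsection{Problem Formulation}
We use the setting of \cite{rts}. A dataset $\D$ has a publicly known number $N$ of samples, each lying in one of $K\geq 2$ ordered bins. Let $c_x$ be the number of samples in bin $x\in[K]$, and let $\overline{c}_t:=\sum_{x\le t}c_x$. We call $t\in[K-1]$ a \emph{threshold}. It separates bins $t$ and $t+1$, so $I^\circ$ is the set of thresholds strictly inside an interval $I$ of bins.

The approximate CDF is $\overline{\bc}/N$, where $\overline{\bc}=(\overline{c}_1,\ldots,\overline{c}_{K-1})$. To avoid factors of $N$, we let a mechanism $M$ output an estimate of $\overline{\bc}$, and define
\[
\err_t(M,\D):=\E\big[(M_t(\D)-\overline{c}_t(\D))^2\big].
\]
The squared $\ell_2$-error of \cite{rts} is then $N^{-2}\sum_t\err_t(M,\D)$.

\subsection{Differential Privacy}
Two datasets are \emph{neighbours} if they differ in the value of one sample.
\begin{definition}
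A mechanism $M$ is $\varepsilon$-DP if $\Pr[M(\D)\in Y]\le e^{\varepsilon}\Pr[M(\D')\in Y]$ for all neighbours $\D,\D'$ and all measurable sets $Y$.
\end{definition}
Throughout the paper, we assume that
\begin{equation}\label{eq:regime}
0<\varepsilon\le 1\quad\text{and}\quad N\ge 4K^2/\varepsilon.
\end{equation}
Some lower bound on $N$ is needed for our results, since the constant output $0$ has error at most $N^2$ at each threshold.

\section{Constraints on the Errors of DP CDFs}
\label{sec:constraints}
In this section, we fix an arbitrary $\varepsilon$-DP mechanism $M$. Truncating its outputs to $[0,N]$ preserves privacy and increases no error, so we assume that this has been done.

\subsection{A Single Linear Measurement}
Let $W:=\lceil 4K/\varepsilon\rceil$ and $\delta:=\varepsilon/(4K)\ge 1/W$. Fix one point in each bin. For $\bc\in\{0,\ldots,W-1\}^{K-1}$, form a dataset $\D(\bc)$ from these points as follows. Reserve $W-1$ samples for each $x\in[K-1]$, place the first $c_x$ of them in bin $x$, and place all other samples in bin $K$. This is possible by \eqref{eq:regime}. Changing one coordinate of $\bc$ by $1$ gives a neighbouring dataset.

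Draw $\bc$ uniformly at random, and define
\[
\bZ:=M(\D(\bc))-\overline{\bc},\qquad \sigma_t:=\|Z_t\|.
\]
Thus $\sigma_t^2$ is the average of $\err_t(M,\D)$ under a distribution on datasets that does not depend on $t$. For $x\in[K]$, let $\bu_x\in\R^{K-1}$ have $t^{\text{th}}$ coordinate $1$ if $t\ge x$, and $0$ otherwise. In particular, $\bu_K=\mathbf{0}$.

\begin{lemma}\label{lem:shift}
For all $x\in[K]$ and all measurable $f:\R^{K-1}\to[0,1]$,
\[
\E f(\bZ+\bu_x)\le e^{\varepsilon}\,\E f(\bZ)+\delta.
\]
\end{lemma}
\begin{proof}
We may assume that $x<K$. The event $c_x=0$ has probability at most $\delta$. If $c_x\ge1$, let $\bc'$ be obtained by lowering $c_x$ by $1$, so that $\bZ+\bu_x=M(\D(\bc))-\overline{\bc'}$. Replacing $M(\D(\bc))$ by $M(\D(\bc'))$ costs a factor of at most $e^\varepsilon$ in the expectation of $f$. Summing over $\bc$ proves the claim, as $\bc\mapsto\bc'$ is injective.
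\end{proof}

\begin{lemma}\label{lem:single}
If $d:\R^{K-1}\to\R$ is linear and $d(\bu_x)=1$ for some $x$, then $\|d(\bZ)\|\ge 1/(10\varepsilon)$. In particular, $\sigma_t\ge1/(10\varepsilon)$ for all $t$.
\end{lemma}
\begin{proof}
Let $k=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$ and $p=\Pr[|d(\bZ)|\ge k/2]$. Applying Lemma~\ref{lem:shift} $k$ times gives
\begin{align*}
1-p&\le\Pr[d(\bZ+k\bu_x)\ge k/2]\\
&\le e^{k\varepsilon}(p+k\delta)\le e\,(p+1/8).
\end{align*}
Hence $p\ge1/6$, and $\|d(\bZ)\|^2\ge k^2/24\ge1/(96\varepsilon^2)$.
\end{proof}

\subsection{Nested Linear Measurements}
Lemma~\ref{lem:single} says that a measurement with error $s$ uses a budget of order $1/s$. We now show that these costs add up when the measurements are nested. Let $q:=5/4$.

\begin{definition}\label{def:witness}
A \emph{witness} is a rooted binary tree whose nodes are intervals in $[K]$ and whose leaves are single bins. Each internal node $J$ has two disjoint children $J_1,J_0\subseteq J$, which need not cover $J$. It also carries a \emph{scale} $s_J>0$ and a linear map $d_J:\R^{K-1}\to\R$, such that
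\begin{enumerate}
\item $d_J(\bu_x)=1$ for $x\in J_1$, and $d_J(\bu_x)=0$ for $x\in J_0$ and for $x\notin J$;
\item $\|d_J(\bZ)\|\le s_J$;
\item every internal child of $J$ has scale at least $s_J/q$.
\end{enumerate}
The \emph{value} of the witness is the minimum, over root-to-leaf paths, of the sum of $1/s_J$ over the internal nodes of the path. A single bin is a witness of value $0$.
\end{definition}

\begin{theorem}\label{thm:witness}
Every witness has value at most $7200\,\varepsilon$.
\end{theorem}
\begin{proof}
We construct a random search that, given $\bZ+\bu_x$, tends to end at the leaf $x$.

Let $\theta:=1/256$ and $\lambda_J:=1/(10s_J)$. By Lemma~\ref{lem:single}, $\lambda_J\le1$. For an internal node $J$ and $\by\in\R^{K-1}$, set
\begin{align*}
a_J(\by)&:=\sin\big(\lambda_J(d_J(\by)+\tfrac12)\big),\\
b_J(\by)&:=\sin\big(\lambda_J(d_J(\by)-\tfrac12)\big),
\end{align*}
and $g_J:=a_J-b_J=2\sin(\lambda_J/2)\cos(\lambda_Jd_J)$. Since $\cos z\ge1-z^2/2$ and $2\sin(\lambda_J/2)\ge\frac{23}{24}\lambda_J$, we have
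\begin{equation}\label{eq:gain}
\E g_J(\bZ)\ge0.95\,\lambda_J.
\end{equation}
Define functions $G_J$ by $G_J:=0$ at the leaves and
\[
G_J:=\tfrac12(G_{J_1}+G_{J_0})+\theta\big(g_J-\tfrac12\lambda_J\big)
\]
at internal nodes. Let $\Delta_J:=G_{J_1}-G_{J_0}$, and let $\kappa_J$ be the truncation of $2\Delta_J/\lambda_J$ to $[-1,1]$.

We first check that $\kappa_J$ is stable under shifts. Let $x$ be a leaf. Replacing $\by$ by $\by+\bu_x$ leaves $g_J$ unchanged unless $J$ is an ancestor of $x$, since otherwise $x\notin J$. At an ancestor, it changes $g_J$ by at most $\lambda_J^2$. By condition 3), it therefore changes $G_J$ by at most
\[
\theta\lambda_J^2\sum_{k\ge0}(q^2/2)^k=\tfrac{32}{7}\,\theta\lambda_J^2.
\]
At most one of $G_{J_1}$ and $G_{J_0}$ changes, so $\Delta_J$ changes by at most $\frac{32}{7}q^2\theta\lambda_J^2\le8\theta\lambda_J^2$. Hence
\begin{equation}\label{eq:stable}
|\kappa_J(\by+\bu_x)-\kappa_J(\by)|\le\lambda_J/16.
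\end{equation}

On input $\by$, the search moves from $J$ to $J_1$ with probability
\[
\varphi_J(\by):=\tfrac12+\theta\big(b_J(\by)+\kappa_J(\by)\big),
\]
and to $J_0$ otherwise. The term $b_J$ responds to the measurement at $J$, while $\kappa_J$ favours the child below which the measurements are more accurate. Let $\pi^J_x(\by)$ be the probability that the search started at $J$ ends at $x$, and put
\[
T_J(\by):=\sum_{\text{leaves $x$ of the subtree at $J$}}\pi_x^J(\by+\bu_x).
\]
We claim that
\begin{equation}\label{eq:pointwise}
T_J(\by)\ge e^{G_J(\by)}\quad\text{for all $J$ and $\by$}.
\end{equation}
Both sides equal $1$ at a leaf. Let $J$ be internal, and assume the claim for its children. We drop the argument $\by$, and the subscript $J$ on $a,b,g,\kappa,\lambda,\Delta$. Consider the positive numbers
\begin{align*}
p_1&:=\tfrac12+\theta(a+\kappa)-\theta\lambda/16,\\
p_0&:=\tfrac12-\theta(b+\kappa)-\theta\lambda/16.
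\end{align*}
By condition 1) and \eqref{eq:stable}, we have $\varphi_J(\by+\bu_x)\ge p_1$ for leaves $x\in J_1$, and $1-\varphi_J(\by+\bu_x)\ge p_0$ for leaves $x\in J_0$. So $T_J\ge p_1T_{J_1}+p_0T_{J_0}$. With $\overline{G}:=\frac12(G_{J_1}+G_{J_0})$, we obtain
\begin{align*}
e^{-\overline{G}}\,T_J&\ge p_1e^{\Delta/2}+p_0e^{-\Delta/2}\\
&\ge p_1+p_0+(p_1-p_0)\Delta/2\\
&=1+\theta g-\theta\lambda/8+\theta\big(\tfrac{a+b}{2}+\kappa\big)\Delta.
\end{align*}
The last term is at least $-\theta(1-|\kappa|)|\Delta|$. This is at least $-\theta\lambda/8$, because either $|\kappa|=1$ or $|\Delta|=|\kappa|\lambda/2$. Thus $e^{-\overline G}T_J\ge1+z$, where $z:=\theta(g-\lambda/4)$. As $|z|\le\frac54\theta\lambda$, we have
\[
1+z\ge e^{z-z^2}\ge e^{\theta(g-\lambda/2)},
\]
which proves \eqref{eq:pointwise}.

Now let $T,G,\pi_x$ refer to the root. There are at most $K$ leaves, and $\sum_x\pi_x(\by)=1$. Jensen's inequality, \eqref{eq:pointwise}, and Lemma~\ref{lem:shift} give
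\[
e^{\E G(\bZ)}\le\E T(\bZ)\le e^\varepsilon+K\delta\le e^{5\varepsilon/4}.
\]
On the other hand, with $\mu_J:=2^{-\text{depth}(J)}$, \eqref{eq:gain} gives
\[
\E G(\bZ)\ge0.45\,\theta\sum_{J}\mu_J\lambda_J=\frac{0.45}{2560}\sum_J\frac{\mu_J}{s_J},
\]
where the sums are over internal nodes. The last sum is the expected sum of $1/s_J$ along a path chosen by fair coin flips, so it is at least the value. The value is therefore at most $\frac54\cdot\frac{2560}{0.45}\,\varepsilon<7200\,\varepsilon$.
\end{proof}

\section{Tree-Based DP CDFs Under Arbitrary Accuracy Requirements}
\label{sec:tree}
We now define the larger class of trees mentioned in \cite{rts}.

\begin{definition}\label{def:tree}
Consider a rooted tree of intervals with root $[K]$, in which the leaves are the single bins and the (two or more) children of each internal node partition it. Give each non-root node $v$ a budget $\varepsilon_v\ge0$, such that the budgets sum to at most $\varepsilon$ along every root-to-leaf path. The \emph{covering} $\mathcal{C}(t)$ of a threshold $t$ is the set of maximal nodes contained in $[t]$. We require that $\varepsilon_v>0$ if $v$ belongs to a covering.

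The associated \emph{tree-based mechanism} adds independent $\text{Lap}(2/\varepsilon_v)$ noise to the count of each node with $\varepsilon_v>0$. It estimates $\overline{c}_t$ by the sum of the noisy counts in $\mathcal{C}(t)$.
\end{definition}

Changing one sample alters counts by at most $1$, and only along two root-to-leaf paths. Each path contributes at most $\varepsilon/2$ to the privacy loss, so the mechanism is $\varepsilon$-DP. It is unbiased, and its error at $t$ on any dataset is
\[
V_t:=\sum_{v\in\mathcal{C}(t)}8/\varepsilon_v^2.
\]
The mechanism is \emph{level-uniform} if the number of children and the budget of a node depend only on its depth.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds under \eqref{eq:regime}. For every $\varepsilon$-DP mechanism $M$, there is an $\varepsilon$-DP tree-based mechanism on a binary tree with
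\[
V_t\le C\sigma_t^2\le C\cdot\sup_{\D}\,\err_t(M,\D)\quad\text{for all }t\in[K-1].
\]
One may take $C=2\cdot10^{13}$.
\end{theorem}

We build the tree from the root downwards, guided by two functions of an interval. The first measures how much privacy $M$ spends inside the interval. Let $\Phi(I,s)$ be the supremum of the values of witnesses whose root is contained in $I$ and either is a leaf or has scale at least $s$. Then $\Phi(I,s)$ is non-decreasing in $I$ and non-increasing in $s$. By Theorem~\ref{thm:witness},
\begin{equation}\label{eq:phi}
0\le\Phi(I,s)\le7200\,\varepsilon.
\end{equation}

The second measures how much the error of $M$ varies inside the interval. Let $j_t:=\lceil\log_2\sigma_t\rceil$. For a probability vector $\nu$ on the thresholds, write $Z_\nu:=\sum_t\nu_tZ_t$. For an integer $j$, define
\[
\rho_j(I):=\max_{\nu}\sum_t\nu_t\|Z_t-Z_\nu\|^2,
\]
where $\nu$ is supported on $\{t\in I^\circ:j_t\le j\}$. If this set is empty, let $\rho_j(I):=-\infty$. Otherwise $0\le\rho_j(I)\le4^j$, because the sum is at most $\sum_t\nu_t\sigma_t^2$. The function $\rho_j$ is non-decreasing in $I$.

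\begin{lemma}\label{lem:split}
Let $\rho_j(I)\ge0$ and $s>0$. Then $I$ can be partitioned into at least $2$ and at most $7$ intervals $J$, each of which satisfies at least one of
\begin{align}
\rho_j(J)&\le\rho_j(I)-s^2/4,\label{eq:up}\\
\Phi(J,s/q)&\le\Phi(I,s)-1/s.\label{eq:down}
\end{align}
\end{lemma}
\begin{proof}
Call an interval $J\subseteq I$ \emph{light} if it satisfies \eqref{eq:up} or \eqref{eq:down}, and \emph{heavy} otherwise. Single bins are light, and $I$ is heavy.

Suppose that $A_1,A_2,A_3,A_4$ are disjoint heavy intervals, listed from left to right. Let $\nu$ and $\nu'$ attain $\rho_j(A_1)$ and $\rho_j(A_3)$. Using $(\nu+\nu')/2$ in the definition of $\rho_j(I)$, we get
\[
\rho_j(I)\ge\tfrac12\big(\rho_j(A_1)+\rho_j(A_3)\big)+\tfrac14\|Z_{\nu'}-Z_\nu\|^2.
\]
Since $A_1$ and $A_3$ violate \eqref{eq:up}, the map $d(\by):=\sum_t(\nu'_t-\nu_t)y_t$ has $\|d(\bZ)\|\le s$. Moreover, $d(\bu_x)=\sum_{t\ge x}(\nu'_t-\nu_t)$ equals $1$ for $x\in A_2$, and equals $0$ for $x\in A_4$ and for $x\notin I$.

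Since $A_2$ and $A_4$ violate \eqref{eq:down}, each contains a witness of value greater than $\Phi(I,s)-1/s$, whose root is a leaf or has scale at least $s/q$. Attach these two witnesses to a new root $I$ with scale $s$ and map $d$. The result is a witness of value greater than $\Phi(I,s)$, a contradiction. So there are no four disjoint heavy intervals.

Now partition $I$ by repeatedly removing the longest light prefix of what remains. The union of two consecutive pieces is heavy, so there are at most $7$ pieces. There are at least $2$, as $I$ is heavy.
\end{proof}

Adding noise of scale $s$ to the pieces costs order $s^2$ in variance and order $1/s$ in privacy. Lemma~\ref{lem:split} accounts for only one of these two costs. We handle the other by changing the scale: we raise it after \eqref{eq:up} and lower it after \eqref{eq:down}. An upward step and a downward step between the same two scales then account for both costs.

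\begin{proposition}\label{prop:tree}
There is a tree of intervals as in Definition~\ref{def:tree}, with at most $7$ children per node, and a number $s(I)>0$ for each internal node $I$, such that
\begin{align}
\sum_{I:\ x\in I}\frac1{s(I)}&\le\Lambda\varepsilon&&\text{for all }x\in[K],\label{eq:priv}\\
\sum_{I:\ t\in I^\circ}s(I)^2&\le300\,\sigma_t^2&&\text{for all }t\in[K-1].\label{eq:acc}
\end{align}
Here $\Lambda:=16205$, and the sums are over internal nodes.
\end{proposition}
\begin{proof}
For $|I|\ge2$, let $j(I):=\min_{t\in I^\circ}j_t$. Give the root the scale $s([K]):=2^{j([K])+2}$. Split each node $I$ with $|I|\ge2$ by Lemma~\ref{lem:split}, with $j=j(I)$ and $s=s(I)$. A child $J$ with $|J|\ge2$ receives its scale by one of three rules.
\begin{itemize}
\item \emph{Reset:} if $j(J)>j(I)$, let $s(J):=2^{j(J)+2}$.
\item \emph{Up:} if $j(J)=j(I)$ and \eqref{eq:up} holds, let $s(J):=q\,s(I)$.
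\item \emph{Down:} otherwise \eqref{eq:down} holds, and we let $s(J):=s(I)/q$.
\end{itemize}
At an up step, $0\le\rho_j(J)\le4^j-s(I)^2/4$, so $s(I)\le2^{j+1}$. By induction, $s(I)\le2^{j(I)+2}$ at every internal node. In particular, a reset increases the scale.

Consider a path of internal nodes that starts at the root. The resets cut it into \emph{phases}, in each of which $j(I)$ has a constant value $j$. Within a phase, the scale starts at $2^{j+2}$ and moves between adjacent elements of $\{2^{j+2}q^{-k}:k\ge0\}$. Call a node \emph{last} if it ends its phase. Call every other node \emph{up} or \emph{down}, according to the step that follows it.

To prove \eqref{eq:priv}, take the path of internal nodes that contain $x$. The quantity $\Phi(I,s(I))$ does not increase at up steps or resets, by monotonicity. It falls by at least $1/s(I)$ at a down step from $I$. By \eqref{eq:phi}, the down nodes contribute at most $7200\,\varepsilon$.

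Next, take an up or last node of scale $s<2^{j+2}$ in phase $j$. Charge it to the most recent down step from $qs$ to $s$ in that phase. Such a step exists, since the phase starts above $s$. No step is charged twice, since after going up from $s$ the scale must come down again to return to $s$. These nodes therefore contribute at most $q\cdot7200\,\varepsilon$. Only last nodes of scale $2^{j+2}$ remain. By Lemma~\ref{lem:single}, they contribute at most
\[
\sum_{j\ge j([K])}2^{-j-2}\le\frac{1}{2\min_t\sigma_t}\le5\varepsilon.
\]
The total is at most $(1+q)\,7200\,\varepsilon+5\varepsilon=\Lambda\varepsilon$.

To prove \eqref{eq:acc}, take the path of nodes with $t\in I^\circ$. All its phases have $j\le j_t$. In phase $j$, the quantity $\rho_j(I)$ is non-increasing and lies in $[0,4^j]$. By \eqref{eq:up}, the up nodes of the phase contribute at most $4\cdot4^j$.

For each scale $s$, set aside the first down or last node of that scale in the phase. Between any two down or last nodes of scale $s$, there is an up step from $s/q$ to $s$. So the down or last nodes not set aside contribute at most $q^2\cdot4\cdot4^j$. The phase thus contributes at most
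\[
4(1+q^2)\,4^j+\frac{4^{j+2}}{1-q^{-2}}\le55\cdot4^j.
\]
Summing over $j\le j_t$ and using $4^{j_t}\le4\sigma_t^2$ gives \eqref{eq:acc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the tree of Proposition~\ref{prop:tree}, replace the split of each internal node $I$ by a binary tree of intervals of height at most $3$, whose root is $I$ and whose leaves are the children of $I$. Give each non-root node of this small tree the budget $1/(3\Lambda s(I))$. By \eqref{eq:priv}, the budgets on each root-to-leaf path sum to at most $\varepsilon$.

The covering $\mathcal{C}(t)$ contains at most $3$ non-root nodes of the small tree of $I$ if $t\in I^\circ$, and none otherwise. By \eqref{eq:acc},
\[
V_t\le\sum_{I:\ t\in I^\circ}3\cdot8\cdot(3\Lambda s(I))^2\le64800\,\Lambda^2\sigma_t^2.
\]
Finally, $64800\,\Lambda^2<2\cdot10^{13}$.
\end{proof}

In Appendix~\ref{app:gauss}, we apply the same construction to concentrated DP, with Gaussian noise at the nodes.

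\section{A Discussion on Level-Uniform Trees}
\label{sec:level}
The tree in Theorem~\ref{thm:main} cannot always be chosen level-uniform. In the next lemma, proved in Appendix~\ref{app:five}, a level-uniform tree may have more than $K$ leaves, with the surplus leaves placed on the right.

\begin{lemma}\label{lem:five}
For all large $K$, there is a set $S$ of at most five thresholds such that some tree-based mechanism has $\max_{t\in S}V_t=O(1/\varepsilon^2)$, while every level-uniform one has $\max_{t\in S}V_t=\Omega((\log K)/\varepsilon^2)$.
\end{lemma}

There is, however, a natural task for which level-uniform trees suffice. Suppose that the users of the CDF will choose their own numbers of bins after the release. Let $K=2^H$. For $h\in[H]$, let $\Gamma_h$ be the set of multiples of $2^{H-h}$ in $[K-1]$. These are the thresholds of the CDF on $2^h$ bins, whose error per bin is
\[
R_h(M):=\sup_{\D}\ 2^{-h}\sum_{t\in\Gamma_h}\err_t(M,\D).
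\]
For any one value of $h$, a binary tree with equal budgets on its top $h$ levels achieves $R_h=O(h^3/\varepsilon^2)$. We now determine which sequences $(R_1,\ldots,R_H)$ are achievable together. For a vector $\bv=(v_1,\ldots,v_H)$ of positive numbers, define
\[
\psi_k:=\max_{\substack{2^k\le h<2^{k+1}\\ h\le H}}\sqrt{\frac{h^3}{v_h}},\qquad
\Psi(\bv):=\sum_{k=0}^{\lfloor\log_2H\rfloor}\psi_k.
\]

\begin{theorem}\label{thm:multi}
If an $\varepsilon$-DP mechanism has $R_h\le v_h$ for all $h\in[H]$, then $\Psi(\bv)=O(\varepsilon)$.

Conversely, for every $\bv$, some $\varepsilon$-DP level-uniform binary tree mechanism has $R_h\le96\,(\Psi(\bv)/\varepsilon)^2\,v_h$ for all $h\in[H]$.
\end{theorem}
\begin{proof}
Consider the first statement. The hypothesis implies that $2^{-h}\sum_{t\in\Gamma_h}\sigma_t^2\le v_h$. By Lemma~\ref{lem:single}, $v_h\ge1/(200\varepsilon^2)$, so the terms of $\Psi(\bv)$ with $k\le1$ are $O(\varepsilon)$. Take the tree of Proposition~\ref{prop:tree}, and let $I_0\supset I_1\supset\cdots$ be the path from the root to a uniformly random bin.

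Fix $k\ge2$, let $h$ attain $\psi_k$, and put $n:=2^{k-2}$, so that $4n\le h<8n$. Call an interval \emph{long} if it has at least $2\cdot2^{H-h}$ bins. Let $\mathcal{A}$ be the event that $I_{n-1}$ exists and is long. The nodes of depth $n-1$ and the leaves of smaller depth partition $[K]$ into at most $7^{n-1}$ intervals. Hence
\[
\Pr[\mathcal{A}^c]\le7^{n-1}\cdot2\cdot2^{-h}\le1/8.
\]
On $\mathcal{A}$, let $Q:=\sum_{i<n}s(I_i)^2$. By \eqref{eq:acc}, $Q\le300\,\sigma_t^2$ for all $t\in I_{n-1}^\circ$. A long interval $I$ satisfies
\[
|\Gamma_h\cap I^\circ|\ge|I|\,2^{h-H}-1\ge\tfrac12|I|\,2^{h-H}.
\]
The path visits a node $I$ with probability $|I|\,2^{-H}$, so
\[
\E[Q\,\mathbf{1}_{\mathcal{A}}]\le600\cdot2^{-h}\sum_{t\in\Gamma_h}\sigma_t^2\le600\,v_h.
\]
By Markov's inequality, with probability at least $1/2$, the event $\mathcal{A}$ occurs and $Q\le2400\,v_h$. There are at least $h/16$ indices $i$ with $\lfloor n/2\rfloor\le i<n$. In that case, H\"older's inequality gives
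\[
\sum_{\lfloor n/2\rfloor\le i<n}\frac1{s(I_i)}\ge\frac{(h/16)^{3/2}}{Q^{1/2}}\ge\frac{\psi_k}{3136}.
\]
These ranges of indices are disjoint for distinct $k$. Taking expectations in \eqref{eq:priv}, we obtain $\sum_{k\ge2}\psi_k\le6272\,\Lambda\varepsilon$.

For the converse, define for $i\in[H]$
\[
\alpha_i:=\sum_{k:\ 2^{k+1}>i}\psi_k\,2^{-k}\big(i/2^{k+1}\big)^{1/4}.
\]
Then $\sum_i\alpha_i\le2\Psi(\bv)$, so we may give level $i$ of the complete binary tree the budget $\varepsilon_i:=\varepsilon\alpha_i/(2\Psi(\bv))$. For $i\le h$, keeping only the term with $2^k\le h<2^{k+1}$ shows that $\alpha_i\ge(h/v_h)^{1/2}(i/(2h))^{1/4}$. Therefore
\[
\sum_{i\le h}\alpha_i^{-2}\le\frac{v_h}{h}\sum_{i\le h}\sqrt{\frac{2h}{i}}\le3v_h.
\]
The covering of a threshold in $\Gamma_h$ has at most one node on each of the levels $1,\ldots,h$, and no other nodes. Its error is thus at most $\sum_{i\le h}8/\varepsilon_i^2\le96\,(\Psi(\bv)/\varepsilon)^2v_h$.
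\end{proof}

Taking $v_h=R_h(M)$ gives the first corollary below. For the second, note that $v_h=\gamma h^3/\varepsilon^2$ has $\Psi(\bv)=(1+\lfloor\log_2H\rfloor)\,\varepsilon/\sqrt{\gamma}$.

\begin{corollary}
For every $\varepsilon$-DP mechanism $M$, some $\varepsilon$-DP level-uniform binary tree mechanism has $R_h=O(R_h(M))$ for all $h\in[H]$.
\end{corollary}

\begin{corollary}\label{cor:loglog}
For $K=2^H\ge4$, the infimum over $\varepsilon$-DP mechanisms satisfies
\[
\inf_M\ \max_{h\in[H]}\ \frac{R_h(M)}{h^3/\varepsilon^2}=\Theta\big((\log\log K)^2\big).
\]
\end{corollary}

Likewise, let $\omega$ be a positive non-decreasing function. A guarantee $R_h\le\gamma h^3\omega(h)/\varepsilon^2$ for all $h\le H$, with $\gamma$ independent of $H$, is achievable if and only if $\sum_k\omega(2^k)^{-1/2}<\infty$.

\begin{remark}
A cubic lower bound of the kind proved in \cite{hl} corresponds to the statement that each single term $\psi_k$ is $O(\varepsilon)$. Theorem~\ref{thm:multi} bounds their sum. On the other hand, \cite{hl} needs fewer samples than \eqref{eq:regime}, and also treats approximate DP. Corollary~\ref{cor:loglog} contrasts with continual counting, where an unknown horizon costs only a constant factor \cite{treeshi}. Extending a horizon brings in new samples, whereas refining the bins measures the same samples again.
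\end{remark}

\section{Computing Trees for Weighted $\ell_2$-Errors}
The tree of Theorem~\ref{thm:main} depends on $M$, but a designer can search over trees directly. Given weights $w_t\ge0$, let
\[
\text{OPT}(\mathbf{w}):=\inf_M\ \sup_{\D}\ \sum_tw_t\err_t(M,\D),
\]
where the infimum is over all $\varepsilon$-DP mechanisms.

\begin{theorem}\label{thm:dp}
Using $O(K^5)$ arithmetic operations, one can find an $\varepsilon$-DP tree-based mechanism with $\sum_tw_tV_t\le4C\cdot\text{\normalfont OPT}(\mathbf{w})$.
\end{theorem}
\begin{proof}
For any $M$, the binary tree of Theorem~\ref{thm:main} satisfies
\[
\sum_tw_tV_t\le C\sum_tw_t\sigma_t^2\le C\sup_{\D}\sum_tw_t\err_t(M,\D).
\]
A right child in a binary tree belongs to no covering, so its budget may be set to $0$. Replace every other budget $\varepsilon_v$ by $k_v$ units of size $\varepsilon/(2K)$, where $k_v:=\lceil K\varepsilon_v/\varepsilon\rceil$. Each path then uses at most $2K$ units, and each $V_t$ grows by a factor of at most $4$. It is thus enough to find the best binary tree with budgets of this form.

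If the node $\{l,\ldots,r\}$ has left child $\{l,\ldots,m\}$, then that child lies in $\mathcal{C}(t)$ exactly for $m\le t<r$. For $0\le b\le2K$, define $A(l,l,b):=0$ and, for $l<r$,
\begin{multline*}
A(l,r,b):=\min_{\substack{l\le m<r\\ 1\le k\le b}}\Big\{\frac1{k^2}\sum_{t=m}^{r-1}w_t\\
+A(l,m,b-k)+A(m+1,r,b)\Big\},
\end{multline*}
where an empty minimum is $+\infty$. By induction on $r-l$, the number $32K^2\varepsilon^{-2}A(l,r,b)$ is the least weighted error contributed by the nodes below $\{l,\ldots,r\}$ when each path has $b$ units left. The minimizers for $A(1,K,2K)$ give the required tree. There are $O(K^3)$ entries, and each takes $O(K^2)$ operations once the partial sums of $\mathbf{w}$ are stored.
\end{proof}

\section{Conclusion}
In this paper, we showed that trees with node-dependent shapes and budgets reproduce the errors of every $\varepsilon$-DP mechanism for approximate CDFs, threshold by threshold and up to an absolute constant, on sufficiently large datasets. This gave an efficient constant-factor algorithm for every weighted $\ell_2$-error. It also gave an explicit description of the errors achievable at several resolutions at once, for which level-uniform trees are enough.

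It would be interesting to find the best constant in Theorem~\ref{thm:main}, and to decide whether a similar statement holds for small $N$ once the tree may be chosen privately from the data.

\appendices
\section{Gaussian Trees Under Concentrated DP}
\label{app:gauss}
A mechanism is $\xi$-zero-concentrated DP ($\xi$-zCDP) if, for all $\alpha>1$, the R\'enyi divergence of order $\alpha$ between its output distributions on neighbours is at most $\alpha\xi$ \cite{zcdp}. Adding independent $\mathcal{N}(0,\tau_v^2)$ noise to statistics $f_v$ is $\xi$-zCDP if $\sum_v(f_v(\D)-f_v(\D'))^2/(2\tau_v^2)\le\xi$ for all neighbours $\D,\D'$ \cite{zcdp}. General Gaussian factorization mechanisms are known to be near-optimal for linear queries on large datasets \cite{enu}. For CDFs, we show that trees are enough.

\begin{theorem}\label{thm:gauss}
Assume \eqref{eq:regime}, and let $M$ be $(\varepsilon^2/2)$-zCDP. There is an $(\varepsilon^2/2)$-zCDP mechanism that adds independent Gaussian noise to the nodes of a tree of intervals, sums over coverings, and has error at most $2\cdot10^7\,\sigma_t^2$ at every threshold $t$.
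\end{theorem}
\begin{proof}
Define $\bZ$, $\sigma_t$, and witnesses as in Section~\ref{sec:constraints}, but use $1/s_J^2$ in place of $1/s_J$ in the value. We first prove substitutes for the three results of that section.

For $x<K$, let $\bc^x$ be obtained from $\bc$ by raising $c_x$ by $1$ if $c_x<W-1$, and let $\bc^x=\bc$ otherwise. Let $P$ be the law of $\bZ$, let $P_x$ be the law of $M(\D(\bc^x))-\overline{\bc}$, and put $P_K:=P$. Then $P_x$ is within total variation distance $\delta$ of the law of $\bZ+\bu_x$. By the case $\alpha=2$ of zCDP and the joint convexity of the $\chi^2$-divergence, the function $\ell_x:=dP_x/dP-1$ satisfies $\|\ell_x\|^2\le e^{\varepsilon^2}-1\le2\varepsilon^2$ in $L^2(P)$. For $|f|\le1$, we have
\begin{equation}\label{eq:score}
\big|\E f(\bZ+\bu_x)-\E f(\bZ)-\langle\ell_x,f\rangle\big|\le2\delta.
\end{equation}

Suppose that $d$ is linear, $d(\bu_x)=1$, and $\|d(\bZ)\|\le s$. Taking $f=\min\{|d|,1\}$ and using the Cauchy--Schwarz inequality gives
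\[
1-s\le\E f(\bZ+\bu_x)\le\langle1+\ell_x,f\rangle+\delta\le\sqrt3\,s+\tfrac18.
\]
So $\lambda:=1/(10s)\le1$, and the computation in \eqref{eq:gain} applies. Taking $f=\sin(\lambda(d-\frac12))$ in \eqref{eq:score} now gives $0.95\lambda\le\sqrt2\,\varepsilon+2\delta$, and hence $s\ge1/(18\varepsilon)$. In particular, $\sigma_t\ge1/(18\varepsilon)$.

Given a witness, set $\ell_J:=\ell_x$ at a leaf $J=\{x\}$, and $\ell_J:=\frac12(\ell_{J_1}+\ell_{J_0})$ at internal nodes. Summing the parallelogram law over the internal nodes yields
\[
\sum_J\mu_J\|\ell_{J_1}-\ell_{J_0}\|^2\le4\max_x\|\ell_x\|^2\le8\varepsilon^2.
\]
Apply \eqref{eq:score} with $f=b_J$, and average over the leaves in $J_1$ and in $J_0$. By \eqref{eq:gain}, this gives $0.95\lambda_J\le\|\ell_{J_1}-\ell_{J_0}\|+4\delta$. Since $\sum_J\mu_J\le K$, we get
\[
0.9\sum_J\mu_J\lambda_J^2\le16\varepsilon^2+32K\delta^2\le17\varepsilon^2.
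\]
Every witness therefore has value at most $1900\,\varepsilon^2$.

The proofs of Lemma~\ref{lem:split} and Proposition~\ref{prop:tree} now apply with $1/s^2$ in place of $1/s$ in \eqref{eq:down}. The bound \eqref{eq:acc} is unchanged. In the proof of \eqref{eq:priv}, the charging factor $q$ becomes $q^2$, and we obtain
\begin{align*}
\sum_{I:\ x\in I}\frac1{s(I)^2}&\le(1+q^2)\,1900\,\varepsilon^2+\sum_{j\ge j([K])}4^{-j-2}\\
&\le5000\,\varepsilon^2.
\end{align*}
Add $\mathcal{N}(0,10^4s(I)^2)$ noise to the count of each child of each internal node $I$. Changing one sample affects two paths, so the mechanism is $\xi$-zCDP with $\xi=2\cdot5000\,\varepsilon^2/(2\cdot10^4)=\varepsilon^2/2$. The covering $\mathcal{C}(t)$ consists of at most $6$ children of each $I$ with $t\in I^\circ$. By \eqref{eq:acc}, the error at $t$ is at most $6\cdot10^4\cdot300\,\sigma_t^2$.
\end{proof}

\section{Proof of Lemma \ref{lem:five}}
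\label{app:five}
\begin{proof}
For any set $S$ of at most five thresholds, cut the root at the elements of $S$ and give each child the budget $\varepsilon/2$. Split each child with more than one bin into single bins, again with budget $\varepsilon/2$. Then $V_t\le160/\varepsilon^2$ for $t\in S$.

In a level-uniform tree, the node lengths smaller than $K$ form a chain $1=L_0<L_1<\cdots<L_r<K$ in which each term divides the next. Such a chain has at most $n:=\lceil\log_2K\rceil$ terms. At most $L^2$ chains end at a given integer $L$; this follows by induction, since $\sum_{d\ge2}(L/d)^2\le L^2$. There are thus at most $K^3$ chains in all.

Let $m:=\lfloor n/20\rfloor$. If $|\mathcal{C}(t)|\le m$, then $t$ is a sum of at most $m$ terms of the chain, with repetitions allowed. For a given chain and large $K$, the number of such sums is at most
\[
\binom{m+n}{m}\le\Big(\frac{e(m+n)}{m}\Big)^m\le64^{n/20}\le K^{1/3}.
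\]
Draw five thresholds independently and uniformly. The probability that, for some chain, all five are such sums is at most $K^3\big(K^{1/3}/(K-1)\big)^5$, which is less than $1$ for large $K$. Hence there is a set $S$ such that every level-uniform tree has $|\mathcal{C}(t)|>m$ for some $t\in S$. All budgets are at most $\varepsilon$, so $V_t\ge8m/\varepsilon^2$ for this $t$.
\end{proof}
\end{document}
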